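# Learning Curves of Binary Networks with a Larger Teacher, Without Replicas

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The large-$\alpha$ learning curves of a perceptron and a tree committee machine with binary weights, each trained by a larger teacher, are derived from one elementary lemma. The inputs are Gaussian, the temperature $T\ge0$ is fixed, and the network size tends to infinity before the load $\alpha$ does. For the perceptron, the $(\ln\alpha/\alpha)^2$ law found by Sporre with one step of replica symmetry breaking is proved, with its constant. The same argument treats a committee with many large hidden units and noise in the input layer. It gives the predicted scale of the overlap between low-energy students, but shows that the exponent of the generalization error is $4/3$, not the reported $2/3$. With noise only in the hidden layer, optimal learning at finite $\alpha$ is proved when the hidden units are constrained to have equal overlaps. Without that constraint the excess error is of order $\alpha^{-2}$. Numerical transition and spinodal points are not treated.

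## 1. Introduction

A student network cannot reproduce a teacher that has more units than it has. The extra units act as noise, and the generalization error $\epsilon_g$ can at best reach a value $\epsilon_{opt}>0$. Sporre [1] studied this problem for two networks with Ising weights. The main analytical result of [1] is that $\epsilon_g-\epsilon_{opt}$ and $1-q$, where $q$ is the overlap between two students, decay as powers of $\ln\alpha/\alpha$. Here $\alpha$ is the number of examples per weight.

That derivation uses the replica trick, the frozen one-step ansatz of Krauth and Mézard [2], and an expansion of four saddle point equations under a zero entropy condition. Other noise models have been treated in the same way [3]. The closest rigorous work is that of Haussler, Kearns, Seung and Tishby [4]. They balance entropy against error on shells of students, which gives an upper bound of the predicted order for the perceptron. I know of no earlier proof of a matching lower bound or of the constants. Variational formulas have recently been proved for perceptrons without a teacher [5], [6], but none is needed here.

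The proof below rests on the observation that two students incur different losses exactly when their outputs differ, whatever the label. A second order Taylor expansion then gives the effect of one more example. Iterating it bounds the minimal training energy from below. Comparing it with independent random fields on the weights bounds that energy from above. The two bounds agree to leading order, and what remains is to maximize $\frac43x^{3/4}-x$ for the perceptron and $\frac85x^{5/8}-x$ for the committee.

The shells come from [4]. The comparison adapts the interpolation proof of the Sudakov–Fernique inequality [7] and the interpolation between Poisson and Gaussian disorder of [8], [9]. Excluding intermediate overlaps by counting pairs is familiar from random satisfiability [10].

The student $w\in\{\pm1\}^N$ is trained on $n=\lfloor\alpha N\rfloor$ independent standard Gaussian inputs labelled by the teacher. Let $f(w)$ be the indicator of an error on one example, and $E(w)$ the number of training errors. A *Gibbs student* is drawn with weight $e^{-E/T}$, or uniformly among the minimizers of $E$ if $T=0$. The following conventions are used.

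- "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $\alpha$.
- A term $o_N$ vanishes in that limit, and a term $o(1)$ vanishes when $\alpha\to\infty$ afterwards. Both are uniform over the students concerned.
- The positive constants $c,C$ depend only on the noise and on $T$, and may change from line to line.

The perceptron is treated in section 2 and the committee machine in section 3, where two statements of [1] are corrected. The lemma is proved in appendix A. Appendix B shows that at $T>0$ and low noise the learning curve has a jump. The numerical transition and spinodal points of [1], and the disappearance of the transition at high noise, are not proved here.

## 2. The Perceptron with Ising Weights

The teacher computes $\operatorname{sgn}\sum_{j\le M}v_j\xi_j$ with $v_j=\pm1$, and the student computes $\operatorname{sgn}\sum_{j\le N}w_j\xi_j$, where $\sqrt{N/M}\to\gamma$. We also write $v$ for the student that copies the first $N$ weights of the teacher. Let $d(w,w')$ be the fraction of weights on which two students differ, and put $d=d(w,v)$. The usual overlaps are $R=1-2d$ and $q=1-2d(w,w')$.

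Two centered, jointly Gaussian variables with correlation $r$ have opposite signs with probability $\frac1\pi\arccos r$. Hence, up to $o_N$,
$$
\epsilon_g=\frac1\pi\arccos(\gamma R),\qquad
p(w,w'):=\mathbb E\,(f(w)-f(w'))^2=\phi(d(w,w')),\tag{2.1}
$$
where $\phi(d)=\frac1\pi\arccos(1-2d)=\frac2\pi\arcsin\sqrt d$. Put $\phi(d)=1$ for $d>1$. The power series of $\arcsin$ gives
$$
\phi(d)\le\sqrt d,\qquad \Big|\phi(d)-\tfrac2\pi\sqrt d\Big|\le d,\qquad\text{and}\qquad \phi(d)\ge\tfrac2\pi\sqrt d\ \text{ if } d\le1.\tag{2.2}
$$

Let $\epsilon_{opt}=\epsilon_g(v)$ and $\Delta=\epsilon_g-\epsilon_{opt}$. For $0<\gamma<1$ we have $\Delta\ge cd$. As $d\to0$ we have $\Delta\sim bd$ and $\phi(2d)\sim ad^\kappa$, where
$$
\kappa=\frac12,\qquad a=\frac{2\sqrt2}{\pi},\qquad b=\frac{2\gamma}{\pi\sqrt{1-\gamma^2}}.\tag{2.3}
$$
We keep these three symbols so that the proof can be reused in section 3. Define
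$$
d_*=\left[\frac{(1+\kappa)^2\,a}{4(1-\kappa)\,b^2}\,\frac{\ln\alpha}{\alpha}\right]^{1/(1-\kappa)},\qquad \lambda=\ln\frac1{d_*}.\tag{2.4}
$$
Since $\lambda\sim\ln\alpha/(1-\kappa)$, this choice gives
$$
\sqrt{\alpha a\lambda d_*^{1+\kappa}}=\Big(\frac2{1+\kappa}+o(1)\Big)\alpha bd_*.\tag{2.5}
$$
Given a tolerance $\eta$, call $w$ *low-lying* if $E(w)\le\min E+\eta\,nd_*$.

**Theorem 1.** *Fix $0<\gamma<1$ and $T\ge0$. There is a tolerance $\eta(\alpha)\to0$ such that, for all large $\alpha$, the following hold w.h.p.*

*(i) A Gibbs student is low-lying.*

*(ii) Every low-lying student has $\epsilon_g-\epsilon_{opt}=(b+o(1))d_*$ and $1-R=(2+o(1))d_*$.*

*(iii) Any two low-lying students have either $1-q=o(d_*)$ or $1-q=(4+o(1))d_*$, and the second case occurs.*

The two cases in (iii) correspond to the overlaps $q_1$ and $q_0$ of the one-step ansatz, and the $q$ in the asymptotic formulas of [1] is $q_0$. No claim is made about the Gibbs weights of the two cases. Written out, the theorem gives equations (2.3.5) and (2.3.6) of [1], now with constants:
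$$
\epsilon_g-\epsilon_{opt}\sim\frac{81\pi(1-\gamma^2)^{3/2}}{64\gamma^3}\Big(\frac{\ln\alpha}\alpha\Big)^2,\qquad
1-q_0\sim\frac{81\pi^2(1-\gamma^2)^2}{32\gamma^4}\Big(\frac{\ln\alpha}\alpha\Big)^2.\tag{2.6}
$$
Since $\epsilon_g$ is bounded, its average over training sets and Gibbs students obeys the same law.

### 2.1. Bounds on the Training Energy

Let $\mu_\ell$ be the expected maximum of $\ell$ independent standard Gaussians. Thus $\mu_2>0$, and $\mu_\ell\sim\sqrt{2\ln\ell}$ for large $\ell$.

**Lemma.** *Let $f$ be a random function from a finite set $A$ to $[0,1]$, with $\mathbb Ef(w)=\epsilon$ for every $w$. Let $E$ be a sum of $n$ independent copies of $f$. Put $H=\ln|A|$ and $p(w,w')=\mathbb E(f(w)-f(w'))^2$. Then*
$$
n\epsilon-\mathbb E\min_AE\le\sqrt{nH\max p}+H.\tag{2.1.1}
$$
*Suppose further that $A=\{1,\dots,\ell\}^J$ and $p(w,w')\ge p_0\,y-\varepsilon$, where $y$ is the fraction of the $J$ coordinates on which $w$ and $w'$ differ and $p_0,\varepsilon\ge0$. Then for every $\theta>0$,*
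$$
n\epsilon-\mathbb E\min_AE\ge e^{-\theta/2}\mu_\ell\sqrt{nJp_0/2}-\frac H\theta-\sqrt n-\frac{n\theta\varepsilon}4.\tag{2.1.2}
$$

The proof is in appendix A. Changing one example changes $\min_AE$ by at most one. By the bounded differences inequality [11], $\min_AE$ therefore deviates from its mean by more than $tN$ with probability at most $2e^{-2t^2N^2/n}$. So w.h.p. the expectations in the lemma can be dropped, at a cost $o(N)$, simultaneously for any $e^{o(N)}$ fixed sets.

Define the *gain* $\Gamma(w)=(n\epsilon_{opt}-E(w))/N$ and put $\Gamma^*=\max\Gamma$. A *shell* consists of all students with a given $d$. It has at most $e^{Nh}$ members, where $h=h(d)=d\ln(e/d)$. Any two members have $p\le p^+:=\phi(2d)$. By (2.1.1), w.h.p. every student satisfies
$$
\Gamma(w)\le\sqrt{\alpha p^+h}+h-\alpha\Delta+o_N.\tag{2.1.3}
$$
For $T>0$, the members of a shell with $\Gamma<\Gamma^*-Th-t$ have total Gibbs probability at most $e^{-tN/T}$. There are $e^{o(N)}$ shells, so w.h.p. a Gibbs student satisfies
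$$
\Gamma(w)\ge\Gamma^*-Th-o_N.\tag{2.1.4}
$$
At $T=0$ this is immediate.

### 2.2. The Learning Curve

Put $g=\Gamma/(\alpha bd_*)$, $x=d/d_*$ and
$$
F(x)=\frac2{1+\kappa}\,x^{(1+\kappa)/2}-x.
$$
The unique maximum of $F$ on $[0,\infty)$ is at $x=1$, and $F(1)>0$.

*Lower bound on the gain.* Choose $J=\lfloor d_*N\rfloor$ disjoint groups of $\ell=\lfloor1/(2d_*)\rfloor$ weights. Let $A$ consist of the students obtained from $v$ by flipping one weight in each group. They lie in one shell, with $d=d_*+o_N$. If two of them choose differently in a fraction $y$ of the groups, then (2.2) gives
$$
p=\phi(2d_*y)+o_N\ge ad_*^\kappa\,y-o_N.\tag{2.2.1}
$$
Apply (2.1.2) with $\theta=\alpha^{-1/2}$ and divide by $N$. The first term is asymptotic to (2.5). The second is at most $\sqrt\alpha\,\lambda d_*=o(\alpha d_*)$, and the others are $o_N$. After subtracting $\alpha\Delta\sim\alpha bd_*$ we obtain
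$$
\max_Ag\ge F(1)-o(1).\tag{2.2.2}
$$
The groups use at most half of the weights, so the construction can be repeated on the remaining ones. This gives two students with $g\ge F(1)-o(1)$ whose mutual distance is $2d_*+o_N$.

*Upper bound on the gain.* Since $x\ln(e/x)\le1$, every student has
$$
h\le d_*(\lambda x+1),\qquad p^+\le Cd_*^\kappa x^\kappa,\qquad\Delta\ge cd_*x.\tag{2.2.3}
$$
Inserting these in (2.1.3) and using $\kappa<1$ gives, for large $\alpha$,
$$
g\le C-cx.\tag{2.2.4}
$$
Thus $g\ge0$ forces $x$ to be bounded. For bounded $x$ we have $p^+=ad_*^\kappa(x^\kappa+o(1))$ and $\Delta=bd_*(x+o(1))$. Then (2.1.3) and (2.5) give
$$
g\le F(x)+o(1).\tag{2.2.5}
$$

*Conclusion.* The two bounds show that $\max g=F(1)+o(1)$. By (2.1.4) and (2.2.3), a Gibbs student has $g\ge\max g-o(1)(x+1)$. Together with (2.2.4) this bounds its $x$, so it has $g\ge\max g-o(1)$.

Choose $\eta\to0$ slowly enough that the Gibbs student and the two students constructed above are low-lying. This proves (i) and the existence claim in (iii). Every low-lying student has $g\ge F(1)-o(1)$, so (2.2.4) and (2.2.5) give $x=1+o(1)$. This proves (ii).

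### 2.3. The Overlap Between Students

Take two low-lying students and write their distance as $2d_*z$. By (ii), $0\le z\le1+o(1)$. Let $A$ be the class of all ordered pairs having the same distances to $v$ and to each other as this pair. There are $e^{o(N)}$ such classes. We apply (2.1.1) on $A$ to the average of the two losses.

For $(w_1,w_2)$ and $(w_3,w_4)$ in $A$, put $p_{ij}=p(w_i,w_j)$. Expanding the square shows that the mean square difference between their average losses is
$$
\tfrac14\,(p_{13}+p_{14}+p_{23}+p_{24}-p_{12}-p_{34}).
$$
By (ii) and (2.2),
$$
p_{13},\,p_{14},\,p_{23},\,p_{24}\le ad_*^\kappa(1+o(1)),\qquad p_{12},\,p_{34}\ge ad_*^\kappa(\sqrt z-o(1)).\tag{2.3.1}
$$
The number of weights flipped by at least one member of a pair is $Nd_*(1+z+o(1))$. Each is flipped by the first member, the second, or both. Hence $\ln|A|\le N\lambda d_*(1+z+o(1))$. From (2.1.1) and (2.5) we get
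$$
\frac{g(w_1)+g(w_2)}2\le\frac2{1+\kappa}\sqrt{\big(1-\tfrac12\sqrt z\big)(1+z)}-1+o(1).\tag{2.3.2}
$$
For the low-lying pair the left side is $\frac2{1+\kappa}-1+o(1)$. But
$$
\big(1-\tfrac12\sqrt z\big)(1+z)=1-\tfrac12\sqrt z\,(1-\sqrt z)^2.
$$
So $z=o(1)$ or $z=1+o(1)$, which completes the proof of Theorem 1. ∎

## 3. The Tree Committee Machine with Ising Weights

The student is now the majority vote of $K$ perceptrons with disjoint sets of $N/K$ inputs. The teacher has $L\ge K$ perceptrons with $M/L\ge N/K$ inputs each. Ties are resolved by $\operatorname{sgn}0=1$. Unit $k$ of the student sees the first $N/K$ inputs of unit $k$ of the teacher, and $v$ is the student that copies the corresponding weights. The limit $N\to\infty$ is taken with
$$
K\to\infty,\qquad N/K\to\infty,\qquad\sqrt{K/L}\to\gamma,\qquad\sqrt{NL/(KM)}\to\delta.
$$
As in [1], $\gamma<1$ means noise in the hidden layer and $\delta<1$ means noise in the input layer.

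Let $d_k(w,w')$ be the fraction of differing weights in unit $k$. Put $d_k=d_k(w,v)$ and $R_k=1-2d_k$. A bar denotes the average over $k$, so $d=\overline{d_k}$. We do not assume that the $R_k$ are equal. Up to $o_N$,
$$
\epsilon_g=\frac1\pi\arccos\Big(\frac{2\gamma}\pi\,\overline{\arcsin(\delta R_k)}\Big),\qquad
p(w,w')=\phi\Big(\overline{\phi(d_k(w,w'))}\Big).\tag{3.1}
$$
To see this, take any sequence of students and pass to a subsequence on which the correlation of the two normalized vote totals converges. Votes from different units are independent and bounded. The bivariate central limit theorem and the arccosine formula then give (3.1). Since the sequence was arbitrary, the error is uniform.

A shell now fixes all the $d_k$. There are $(N/K+1)^K=e^{o(N)}$ shells, and the exact generalization error is constant on each. So (2.1.3) and (2.1.4) hold with
$$
h=\overline{h(d_k)},\qquad p^+=\phi\Big(\overline{\phi(2d_k)}\Big).\tag{3.2}
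$$

### 3.1. Noise in the Input Layer

**Theorem 2.** *Fix $0<\delta<1$, $0<\gamma\le1$ and $T\ge0$, and put $R_0=\frac{2\gamma}\pi\arcsin\delta$. The conclusions of Theorem 1 hold for the committee machine with*
$$
\kappa=\frac14,\qquad a=\frac{2^{7/4}}{\pi^{3/2}},\qquad b=\frac{4\gamma\delta}{\pi^2\sqrt{(1-\delta^2)(1-R_0^2)}},\qquad d_*=\Big(\frac{25a}{48b^2}\,\frac{\ln\alpha}\alpha\Big)^{4/3}.\tag{3.1.1}
$$
*Moreover, every low-lying student has $\overline{|d_k/d_*-1|}=o(1)$.*

The exponent $4/3$ for $1-q_0$ agrees with equation (3.3.6) of [1]. The exponent $2/3$ for $\epsilon_g-\epsilon_{opt}$ in equation (3.3.5) of [1] is incorrect. It would follow from $\Delta\propto\sqrt{1-R}$, but for $\delta<1$ the dependence in (3.1) is linear near $R=1$.

*Proof.* We establish the estimates used in sections 2.2 and 2.3. Put $x_k=d_k/d_*$, so that $x=\overline{x_k}$. For numbers $z_k\ge0$ with bounded average, (2.2) gives
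$$
\phi\Big(\overline{\phi(2d_*z_k)}\Big)=ad_*^\kappa\Big[\big(\,\overline{\sqrt{z_k}}\,\big)^{1/2}+o(1)\Big].\tag{3.1.2}
$$

*Lower bound.* Place $\lfloor d_*N/K\rfloor$ groups of size $\ell$ in each unit. Suppose two students choose differently in a fraction $y_k$ of the groups of unit $k$. The last inequality in (2.2) gives
$$
p\ge ad_*^\kappa\big(\,\overline{\sqrt{y_k}}\,\big)^{1/2}-o_N\ge ad_*^\kappa\,\overline{y_k}-o_N.
$$
This is the bound (2.2.1). These students also have $\Delta\sim bd_*$, so (2.2.2) and the two distant students follow as before.

*Upper bound.* The bounds (2.2.3) follow from (3.1), (3.2), (2.2) and Jensen's inequality. So (2.2.4) holds and we may take $x$ bounded.

Call a unit *bad* if $d_k>1/\lambda$. Write $x=X+Y$, where $Y$ is the contribution of the bad units, and put $s=\overline{\sqrt{x_k}}$. A bad unit has $h(d_k)\le d_*x_k\ln(e\lambda)$ and $\sqrt{x_k}\le x_k\sqrt{\lambda d_*}$. Therefore
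$$
h\le\lambda d_*(X+o(1)),\qquad s\le\sqrt X+o(1).
$$
On $[-\delta,\delta]$ the slope of $\arcsin$ lies between $1$ and its value at $\delta$. On $[\delta(1-2/\lambda),\delta]$ it is asymptotic to that value. Hence (3.1) gives
$$
X+cY-o(1)\le\frac{\Delta}{bd_*}\le X+Y+o(1).\tag{3.1.3}
$$
Using (3.1.2) for $p^+$, we obtain in place of (2.2.5)
$$
g\le\frac2{1+\kappa}\,s^{1/4}X^{1/2}-X-cY+o(1)\le F(X)-cY+o(1).\tag{3.1.4}
$$

Part (i) and the choice of $\eta$ now follow as in section 2.2. If $g\ge F(1)-o(1)$, then (3.1.4) forces $X=1+o(1)$, $Y=o(1)$ and $s=1+o(1)$. With (3.1.3) this proves (ii). It also gives $\overline{(\sqrt{x_k}-1)^2}=x-2s+1=o(1)$, and so $\overline{|x_k-1|}=o(1)$ by the Cauchy–Schwarz inequality.

*Overlap.* Let a class of pairs fix the three distances in every unit. There are still $e^{o(N)}$ classes. Put $z_k=d_k(w_1,w_2)/(2d_*)$ and $z=\overline{z_k}$. The upper bounds in (2.3.1) follow from (3.1.2), the triangle inequality and Jensen's inequality.

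Both students have $\overline{|x_k-1|}=o(1)$, so $\overline{(z_k-1)_+}=o(1)$. Thus
$$
\overline{\sqrt{z_k}}\ge\overline{\min(z_k,1)}=z-o(1),
$$
and (3.1.2) gives the lower bounds in (2.3.1). The rest of section 2.3 applies unchanged. ∎

### 3.2. No Noise in the Input Layer

For $\delta=1$, reference [1] assumes equal $R_k$ and finds optimal learning at finite $\alpha$. That assumption turns out to be essential when $\gamma<1$.

**Theorem 3.** *Fix $\delta=1$, $0<\gamma\le1$ and $T\ge0$. For every sufficiently large $\alpha$, a Gibbs student satisfies the following w.h.p.*

*(i) If $\gamma=1$, or if the Gibbs measure is restricted to $R_1=\dots=R_K$, then $\epsilon_g-\epsilon_{opt}=o_N$.*

*(ii) If $\gamma<1$ and there is no restriction, then $c\alpha^{-2}\le\epsilon_g-\epsilon_{opt}\le C\alpha^{-2}$.*

*Proof.* Since $\Gamma(v)=o_N$, the bounds (2.1.3) and (2.1.4) show that a Gibbs student has
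$$
-o_N\le\Gamma^*\le\sqrt{\alpha p^+h}+(1+T)h-\alpha\Delta+o_N.\tag{3.2.1}
$$
The restricted set is a union of shells containing $v$. So this also holds there, with $\Gamma^*$ the restricted maximum.

Put $u=\overline{\phi(d_k)}$. Then $\epsilon_g=\frac1\pi\arccos(\gamma(1-2u))$, and by (2.2)
$$
\Delta\ge cu,\qquad p^+\le C\sqrt u,\qquad h\le Cu.
$$

(i) If $\gamma=1$, then $\Delta=\phi(u)\ge c\sqrt u$. If all $d_k$ are equal, then $h\le Cu^{3/2}$. In both cases $\sqrt{p^+h}$ and $h$ are at most $C\Delta$. So (3.2.1) gives $(\alpha-C\sqrt\alpha-C)\Delta\le o_N$.

(ii) Here we also have $\Delta\le Cu$. In each of the first $\lfloor\rho K\rfloor$ units, form $\lfloor N/(2K)\rfloor$ disjoint pairs of weights, and flip one weight of $v$ in every pair. There are $J=(\rho/2+o_N)N$ pairs, and the resulting students have $u=\rho/2+o_N$. Two of them that choose differently in a fraction $y$ of the pairs have
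$$
p\ge c\sqrt{\rho y}-o_N\ge c\sqrt\rho\,y-o_N.
$$
By (2.1.2) with $\ell=2$ and $\theta=1$,
$$
\Gamma^*\ge c\sqrt\alpha\,\rho^{3/4}-\rho-C\alpha\rho-o_N.
$$
Taking $\rho=\rho_0\alpha^{-2}$ with a small constant $\rho_0$ gives $\Gamma^*\ge c_1/\alpha$ for some $c_1>0$. With $t=\alpha^2u$ and $\alpha$ large, (3.2.1) becomes $c_1\le Ct^{3/4}-ct+o_N$. So $t$ lies between two positive constants. ∎

## 4. Summary

For Gaussian inputs and any fixed temperature, with $N\to\infty$ before $\alpha\to\infty$, the learning curves of both machines follow from the two bounds of section 2.1. The excess error decays as $(\ln\alpha/\alpha)^2$ for the noisy perceptron and as $(\ln\alpha/\alpha)^{4/3}$ for the large committee with input noise, with explicit constants. In both cases the overlap between low-lying students takes only two values to leading order.

With input noise, the equality of the hidden unit overlaps is a consequence of the proof, to leading order and on average over the units. With hidden noise alone, the student gains by using a fraction of order $\alpha^{-2}$ of its units to fit that noise. This leaves an excess error of the same order.

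## A. Proof of the Lemma

*One example.* Let $\langle\cdot\rangle$ be the average under a probability measure on $A$ that is independent of $f$. For functions of two points it denotes the average over two independent draws.

The second derivative of $\ln\langle e^{-sf}\rangle$ in $s$ is the variance of $f$ under the tilted measure. For $0\le s\le\theta$, the density of that measure lies in $[e^{-\theta},e^\theta]$. A variance is the least mean square distance to a constant. So the tilted variance is within a factor $e^{\pm\theta}$ of the original one, which is $\frac12\langle(f(w)-f(w'))^2\rangle$. Taylor's formula and an average over $f$ give
$$
\frac{\theta^2}4e^{-\theta}\langle p\rangle\;\le\;\mathbb E_f\ln\langle e^{-\theta f}\rangle+\theta\epsilon\;\le\;\frac{\theta^2}4e^{\theta}\langle p\rangle.\tag{A.1}
$$

*Proof of (2.1.1).* Adding an example changes $\ln\sum_Ae^{-\theta E}$ by $\ln\langle e^{-\theta f}\rangle$, where the bracket is the Gibbs average of the earlier examples at inverse temperature $\theta$. Using (A.1) $n$ times gives
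$$
-\theta\,\mathbb E\min_AE\le\mathbb E\ln\sum_Ae^{-\theta E}\le H-n\theta\epsilon+\frac{n\theta^2e^\theta}4\max p.
$$
Put $\theta=1/(1+s)$ and use $e^\theta\le1/(1-\theta)$. Then
$$
n\epsilon-\mathbb E\min_AE\le H+sH+\frac{n\max p}{4s}.
$$
The infimum over $s>0$ gives (2.1.1).

*Proof of (2.1.2).* Take standard Gaussians $\zeta_{j,i}$, independent of each other and of the examples, and put
$$
G_w=\sqrt{\frac{p_0}{2J}}\;\sum_{j\le J}\zeta_{j,w_j}.
$$
Then $\mathbb E(G_w-G_{w'})^2=p_0y$. The maximum can be taken separately in each coordinate, so $\mathbb E\max G=\mu_\ell\sqrt{Jp_0/2}$.

Let $E_t$ be a sum of independent copies of $f$ whose number is Poisson with mean $tn$. For $0\le t\le1$ define
$$
\psi(t)=\mathbb E\ln\sum_{w\in A}\exp\Big(-\theta E_t(w)+\theta e^{-\theta/2}\sqrt{n(1-t)}\;G_w\Big),
$$
and let $\langle\cdot\rangle_t$ be the corresponding Gibbs average. Differentiating the Poisson weights adds one example at rate $n$. Differentiating the Gaussian term and integrating by parts produces its mean square increment. With (A.1), this gives for $0<t<1$
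$$
\psi'(t)=n\,\mathbb E\ln\langle e^{-\theta f}\rangle_t-\frac{n\theta^2e^{-\theta}}4\,\mathbb E\langle p_0y\rangle_t\;\ge\;-n\theta\epsilon-\frac{n\theta^2\varepsilon}4.\tag{A.2}
$$
At the endpoints,
$$
\psi(0)\ge\theta e^{-\theta/2}\sqrt n\;\mathbb E\max G,\qquad
\psi(1)\le H-\theta\,\mathbb E\min_AE+\theta\sqrt n.
$$
The last term appears because a Poisson variable of mean $n$ differs from $n$ by at most $\sqrt n$ on average. Integrating (A.2) and dividing by $\theta$ gives (2.1.2). ∎

## B. The Transition at Low Noise

The same bounds give a qualitative form of the low noise transition in [1].

**Proposition.** *Fix $T>0$. There is $e_0>0$ such that, for either machine with $\epsilon_{opt}\le e_0/4$ and for every $\alpha>0$, a Gibbs student has $\epsilon_g\notin[e_0/2,e_0]$ w.h.p. Its error lies above this interval for $\alpha\le T/4$ and below it for large $\alpha$. Under the noise assumptions of Theorem 1 or 2, $\epsilon_g-\epsilon_{opt}$ is w.h.p. bounded away from zero at each fixed $\alpha>0$.*

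*Proof.* Inequality (3.2.1) holds for both machines. Put $r=p(w,v)$, so that $r\le\epsilon_g+\epsilon_{opt}\le2\epsilon_g$. By (2.2), both machines satisfy $p^+\le Cr$ and $h\le Cr^{3/2}$ up to $o_N$, with an absolute constant $C$.

Suppose $\alpha\ge T/4$ and $\epsilon_g\in[e_0/2,e_0]$. Then $\Delta\ge\epsilon_g/2$, and the right side of (3.2.1) is at most
$$
\alpha\epsilon_g\Big(\frac{Ce_0^{1/4}}{\sqrt\alpha}+\frac{C(1+T)e_0^{1/2}}\alpha-\frac12\Big)+o_N.
$$
If $e_0$ is small enough, depending only on $T$, the bracket is below $-1/4$. This contradicts (3.2.1).

For $\alpha\le T/4$, the partition function is at least $2^Ne^{-N/4}$. At most $\exp[N(Ce_0^{3/2}+o_N)]$ students have $\epsilon_g\le e_0$, and each has weight at most one. For small $e_0$ their Gibbs probability tends to zero.

Since $p^+,h\le1$, (3.2.1) gives $\Delta\le\alpha^{-1/2}+(1+T)/\alpha+o_N$. Hence $\epsilon_g<e_0/2$ for large $\alpha$.

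For the last claim, repeat the lower bound construction of section 2.2 or 3.1 with a small constant $\rho$ in place of $d_*$, and with $\ell=2$ and $\theta=1$. This gives
$$
\Gamma^*\ge c\sqrt\alpha\,\rho^{(1+\kappa)/2}-\rho-C\alpha\rho-o_N,
$$
which is bounded away from zero for a suitable $\rho$. By (3.2.1), $h$ is then bounded away from zero. Since $h\le h(d)$, so are $d$ and $\Delta\ge cd$. ∎
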